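# Minimax Rates for Two Merging Fiber Bundles in High Order Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee (2020) gives lower bounds of order $n^{-2/(d+3)}$ for tracing neural fibers from $n$ noisy measurements of a high order tensor field. We determine how far such bounds can be raised when two fiber bundles may become parallel. The tensor is a sum of two rank one terms of even order $M\ge4$, the fibers follow these terms, and the dimension is $d=2$ or $3$. The tensor and both direction fields have bounded second derivatives, the noise is Gaussian, and the volume fraction of the first bundle stays in a compact subinterval of $(1/2,1)$.

If the fraction is a known constant, the minimax rate is $n^{-2/(d+11)}$ up to a logarithm. If it is an unknown constant, the rate is exactly $n^{-2/(d+11.5)}$, so one unknown number costs half a dimension. This rate persists for a $\gamma$-Hölder fraction when $\gamma>2/(6d+61)$. For smaller $\gamma>0$ we find the rate up to logarithms. Its exponent has infinitely many phase transitions.

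## 1 Introduction

High angular resolution diffusion imaging (HARDI) is used to follow nerve fibers through regions of the brain that contain more than one bundle. Each bundle contributes a rank one term to a high order tensor, and its fibers are the integral curves of the direction of that term. Bundles that converge, diverge or touch are a main motivation for the model. In these patterns the angle between the bundles tends to zero.

We find the minimax rate for two bundles with no lower bound on this angle. It depends on what is known about the volume fraction, that is, the share of the tensor carried by the first bundle. Under the assumptions of Section 2 the rate is $n^{-\beta}$, exactly in the middle row below and up to logarithms in the other two.

| Volume fraction | Exponent $\beta$ | $d=3$ |
|---|---|---|
| known constant | $2/(d+11)$ | $1/7$ |
| unknown constant, or $\gamma$-Hölder with $\gamma>2/(6d+61)$ | $2/(d+11.5)$ | $4/29$ |
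| $\gamma$-Hölder with $0<\gamma\le 2/(6d+61)$ | formula (2.2) | from $4/29$ down to $2/15$ |

For comparison, $2/(d+3)$ equals $1/3$ when $d=3$.

### 1.1 Review of integral curve estimation

Koltchinskii, Sakhanenko and Cai (2007) estimated integral curves of a noisy vector field at the rate $n^{-2/(d+3)}$. This improves on the pointwise rate $n^{-2/(d+4)}$ by one dimension, because errors average out along the curve. Sakhanenko (2010, 2011) proved matching lower bounds. Carmichael and Sakhanenko (2015) extended the estimator to HARDI.

Local and global lower bounds of the same order for HARDI are the subject of Banerjee (2020) and of Banerjee, Sakhanenko and Zhu (2019, 2023). These are the works closest to ours. Their constructions perturb a fixed tensor field and do not exploit nearly parallel bundles. Chang, Hu and Mostajeran (2026) recently obtained the same rate for vector fields on manifolds, and a faster one under active sampling.

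### 1.2 Review of minimax bounds for mixtures and functionals

At a single location, two nearly parallel bundles behave like a two-component mixture, whose atoms are determined only once the third moment is known. This is the source of the rate $n^{-1/6}$ in Heinrich and Kahn (2018) and Wu and Yang (2020). See Nguyen, Le, Rinaldo and Ho (2026) for recent separation-dependent rates. Those works estimate one mixing distribution. Here the mixture varies in space, and the target is the integral of one atom along an unknown curve.

Our lower bound uses random signs as in Ingster and Suslina (2003), and moment matching as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our estimator uses unbiased estimates of the terms of a Taylor expansion, as in Birgé and Massart (1995). It discards products of high resolution terms, an idea we take from Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). To our knowledge, the loss of half a dimension and the exponent (2.2) are new.

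Section 2 states the results and describes the least favorable tensors. Section 3 contains remarks, and Section 4 contains the proofs.

### 1.3 Notations

The standard basis is $e_1,\dots,e_d$, and $\mathbb B(z,\rho)$ is a closed ball. Tensors carry the Frobenius inner product and norm. For unit vectors, $\angle(v,w)=(1-\langle v,w\rangle^2)^{1/2}$, which is a metric on lines. The $L_1$ and supremum norms on $[0,T]$ are $\|\cdot\|_{1,T}$ and $\|\cdot\|_{\infty,T}$. Positive constants $c,C$ depend only on the fixed parameters of the problem and may change from line to line. The sample size $n$ is always taken large enough.

## 2 Assumptions and main results

### 2.1 Assumptions

Let $d\in\{2,3\}$ and let $M\ge4$ be even. Let $G\subset\mathbb R^d$ be a bounded open convex set of volume one that contains $\mathbb B(0,T)$. We observe

$$Y_i=B\underline D(X_i)+\Sigma^{1/2}(X_i)\xi_i,\quad i\le n,\qquad D=\lambda_1v_1^{\otimes M}+\lambda_2v_2^{\otimes M}.\tag{2.1}$$

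Here $\underline D$ lists the distinct entries of $D$, the $\lambda_r$ are positive functions, and the $v_r$ are unit vector fields. The volume fraction is $p=\lambda_1/(\lambda_1+\lambda_2)$. The fiber $x^{(r)}$ solves $\dot x=v_r(x)$, $x(0)=0$, on $[0,T]$.

Fix $K\ge2$, $1/2<p_0<p_1<1$ and $0<\gamma\le1$.

**(A1)** The $X_i$ are uniform on $G$, the $\xi_i$ are standard normal vectors, and all are independent. The known matrix $B$ has full column rank. The eigenvalues of $\Sigma(x)$ are bounded away from $0$ and $\infty$.

**(A2)** The entries of $D,v_1,v_2$ are twice continuously differentiable. They and their partial derivatives up to order two are bounded by $K$.

**(A3)** On $G$ we have $1/K\le\lambda_1+\lambda_2\le K$ and $p_0\le p\le p_1$. The orientation is fixed by $\langle v_r(0),e_1\rangle\ge1/K$.

**(A4)** $|p(x)-p(x')|\le K|x-x'|^\gamma$ on $G$.

Let $\mathcal D_\gamma$ be the class of all $(\lambda_1,\lambda_2,v_1,v_2)$ satisfying (A2)–(A4). Let $\mathcal D_{\rm const}(p)$ be its subclass with $\lambda_1\equiv p$ and $\lambda_2\equiv1-p$, and let $\mathcal D_{\rm const}$ be the union of these over $p\in[p_0,p_1]$.

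Put $k_0=2$ and $k_j=2j+1$ for $j\ge1$, and define

$$\delta_j=\frac{1-2j\gamma}{k_j},\qquad \beta_j=\frac{2+j\gamma}{d+12-\delta_j},\qquad \beta(\gamma)=\min_{j\ge0}\beta_j .\tag{2.2}$$

Thus $\beta_0=2/(d+11.5)$. For $j\ge1$, the inequality $\beta_0<\beta_j$ is equivalent to $\beta_0(\frac12-\delta_j)<j\gamma$. The ratio $(\frac12-\delta_j)/j=(2-1/j+4\gamma)/(4j+2)$ is largest at $j=1$, so

$$\max_{j\ge1}\frac{\beta_0(\frac12-\delta_j)}{j\gamma}=\frac{\beta_0(1+4\gamma)}{6\gamma}.\tag{2.3}$$

Hence $\beta(\gamma)=\beta_0$ exactly when $\gamma\ge\gamma_*:=2/(6d+61)$.

**Theorem 1.** *Assume (A1). Let $r\in\{1,2\}$ and $t_0\in(0,T]$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat X_n}\ \sup_{\mathcal D_\gamma}\ \mathbb P\Big(|\hat X_n(t_0)-x^{(r)}(t_0)|\ge c\,n^{-\beta(\gamma)}\Big)\ge\frac13 .$$

*The same holds for the error $\|\hat X_n-x^{(r)}\|_{1,T}$. Both statements hold over $\mathcal D_{\rm const}$ with the exponent $\beta_0$.*

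The next theorem shows that these bounds cannot be raised, except possibly by logarithms when $\gamma\le\gamma_*$.

**Theorem 2.** *Assume (A1) and let $r\in\{1,2\}$. There is an estimator $\hat X_n$ with*

$$\sup_{\mathcal D_\gamma}\Big(\mathbb E\|\hat X_n-x^{(r)}\|_{\infty,T}^2\Big)^{1/2}\le\begin{cases}C\,n^{-\beta_0},&\gamma>\gamma_*,\\ C\,n^{-\beta(\gamma)}(\log n)^C,&0<\gamma\le\gamma_*.\end{cases}$$

So $n^{-2/(d+11.5)}$ is the exact minimax rate over every class between $\mathcal D_{\rm const}$ and $\mathcal D_\gamma$ with $\gamma>\gamma_*$. This holds at a fixed time and in every integrated norm from $L_1$ to $L_\infty$. The rate changes if the constant fraction is revealed.

**Theorem 3.** *Assume (A1). For $p\in[p_0,p_1]$, $r\in\{1,2\}$ and $t_0\in(0,T]$,*

$$c\,n^{-2/(d+11)}\le\inf_{\hat X_n}\sup_{\mathcal D_{\rm const}(p)}\mathbb E|\hat X_n(t_0)-x^{(r)}(t_0)|\le C\,n^{-2/(d+11)}\log n .$$

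### 2.2 Parametric subclass of tensors

Consider a law with mass $\pi\in(1/2,1)$ at $u_1$ and mass $1-\pi$ at $u_2$. Let $\mu$ be its mean and $a=\sqrt{\pi(1-\pi)}\,|u_2-u_1|$ its standard deviation. Define

$$q(\pi)=\frac{(2\pi-1)^2}{\pi(1-\pi)},\qquad \kappa=\pm\sqrt{q(\pi)},\qquad S=u_1+u_2-2\mu=a\kappa ,$$

where $\kappa$ has the sign of $u_2-u_1$, taken positive in case of a tie. The third central moment is $a^2S$, so $\kappa$ is the skewness. Since $\sqrt{1+4/\kappa^2}=1/(2\pi-1)$,

$$u_r=\mu+a\Psi_r(\kappa),\qquad \Psi_r(y)=y\,g_r(y^2),\qquad g_r(q)=\tfrac12\big[1+(-1)^r\sqrt{1+4/q}\big].\tag{2.4}$$

We only use $\pi$ in $P=[(2p_0+1)/4,(p_1+1)/2]$. We modify $g_r$ outside $q(P)$ so that it is smooth on $\mathbb R$ with compact support. Then $(S,a)\mapsto a\Psi_r(S/a)$ is Lipschitz on the half-plane $a\ge0$.

Let $\phi\ge0$ be smooth, supported in $[1/4,3/4]$, with integral one. Let $\chi$ be smooth on $\mathbb R^{d-1}$, supported in the unit ball and equal to one near $0$. For a small constant $c_0$, small $h$ and $0\le i<N_h=\lfloor t_0/(2h)\rfloor$, put

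$$\psi_i(x)=c_0h^2\,\phi(x_1/h-i)\,\chi\big((x_2,\dots,x_d)/h\big).$$

We call the support of $\psi_i$ the $i$th cell. Given numbers $\kappa_i$ with $\kappa_i^2\in q([p_0,p_1])$, define

$$\theta_r=\sum_i\Psi_r(\kappa_i)\psi_i,\qquad v_r=e_1\cos\theta_r+e_2\sin\theta_r,\qquad \lambda_1=p=1-\lambda_2 .\tag{2.5}$$

The fraction $p$ depends on $x_1$ only. It equals $q^{-1}(\kappa_i^2)$ for $x_1/h-i\in[1/4,3/4]$, is interpolated across the gaps by a fixed smooth monotone profile, and is constant before the first cell and after the last.

This is one straight bundle that splits slightly inside each cell and then rejoins. The mean and variance of the two angles do not depend on the $\kappa_i$.

## 3 Remarks and Discussion

**The half dimension.** A cell of size $h$ allows an angle of order $h^2$. Its skewness is then observed with variance $V\asymp1/(nh^{d+12})$, and the fiber crosses $N\asymp1/h$ cells. If $p$ is known, (2.4) is linear in $\kappa$, and averaging succeeds as soon as $V\ll N$. If $p$ is unknown, the coefficient $g_r(\kappa^2)$ has to be learned. The signs of the $\kappa_i$ are arbitrary, so it must be learned from squares, which requires $V^2\ll N$.

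**The phase transitions.** For $d=3$ the first three pieces of $\beta(\gamma)$ are

$$\frac4{29},\qquad\frac{3(2+\gamma)}{44+2\gamma},\qquad\frac{5(1+\gamma)}{37+2\gamma},$$

with changes at $\gamma=2/79$ and $\gamma\approx0.0187$. As $\gamma\to0$, $\beta_j$ tends to $2/(d+12-1/k_j)$, which is strictly decreasing in $j$. So the minimizing index tends to infinity, there are infinitely many pieces, and $\beta(\gamma)\to2/(d+12)$.

**The definition of a fiber.** We take the fibers to follow the summands in (2.1), as in Schultz and Seidel (2008) and in the parametric subclasses of Banerjee (2020). Carmichael and Sakhanenko (2015) extract directions by successive best rank one approximations. The two definitions agree for orthogonal bundles but differ in general. Our results do not conflict with their limit theorem, which concerns their directions and a fixed tensor field.

**Exact coincidence is not the cause.** Condition (A15) of Banerjee (2020) asks that the two directions coincide only on a null set. Theorem 1 survives this restriction. Add a constant $\vartheta\in(0,n^{-2})$ to $\theta_2$ in (2.5). For all but countably many $\vartheta$ the coincidence set is null, while the fibers, the derivative bounds and the law of the sample change negligibly.

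**Limitations.** The lower bounds extend to more bundles by adding fixed summands, but the upper bounds are proved only for two. The estimator uses the constants of the class and a minimum distance pilot, and we make no claim about its computational cost. We have not determined the logarithmic factors in Theorem 3 or for $\gamma\le\gamma_*$.

## 4 Proofs

### 4.1 Constructed parametric subclass

**Lemma 1.** *Fix $j\ge0$ and suppose that $|\kappa_i^2-\kappa_{i'}^2|\le jc_0h^\gamma$ for all $i,i'$. For small $c_0$ and $h$:*

*(a) The configuration (2.5) belongs to $\mathcal D_\gamma$. It belongs to $\mathcal D_{\rm const}$ if $j=0$.*

*(b) There are fixed tensors $E_0,E_2,E_3$ such that $D=E_0+\sum_i\big(\psi_i^2E_2+\kappa_i\psi_i^3E_3+O(\psi_i^4)\big)$.*

*(c) On $[t_0,T]$ the second coordinate of $x^{(r)}$ is a constant $\Theta=c_0h^3\sum_i\Psi_r(\kappa_i)+O(h^6)$.*

*Proof.* Outside the cells $D=e_1^{\otimes M}$, whatever the value of $p$. On the $i$th cell $p$ is constant, so $D$ and $v_r$ are smooth functions of $\psi_i$. Their first and second derivatives are therefore $O(c_0)$. Also

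$$|p(x)-p(x')|\le Cjc_0h^\gamma\min(1,|x-x'|/h)\le Cjc_0|x-x'|^\gamma .$$

This proves (a).

Expand $(e_1\cos\theta+e_2\sin\theta)^{\otimes M}=\sum_{k\le3}\theta^kE_k+O(\theta^4)$. By (2.4), the law with masses $p,1-p$ at $\Psi_1(\kappa_i),\Psi_2(\kappa_i)$ has first three moments $0,1,\kappa_i$. This gives (b).

Along the fiber, $dx_2/dx_1=\tan\theta_r=O(h^2)$, so the fiber stays where $\chi=1$. Since $\dot x_1\ge1/2$, it has passed all cells by time $t_0$. Integrating $\tan\theta_r=\theta_r+O(h^6)$ gives (c). ∎

### 4.2 Main lemmas

We first introduce slope coordinates. For orthonormal vectors $e,f$ put

$$u_i=\frac{\langle f,v_i\rangle}{\langle e,v_i\rangle},\qquad w_i=\lambda_i\langle e,v_i\rangle^M,\qquad w=w_1+w_2,\qquad \pi=\frac{w_1}{w}.$$

Fix $\theta_*>0$ so small that $|\langle e,v_i\rangle|\ge1/2$ and $\pi\in P$ whenever $\angle(e,v_i)\le3\theta_*$ for both $i$. We use the coordinates only in that case, and define $\mu,a,S,\kappa$ as in Section 2.2. For real $y$ and $k\le3$,

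$$\big\langle D,\ e^{\otimes(M-k)}\otimes(f-ye)^{\otimes k}\big\rangle=\sum_iw_i(u_i-y)^k.\tag{4.1}$$

So $w,\mu,a^2,a^2S$ are smooth functions of $D$. A second configuration will be marked by tildes. If $\|D-\tilde D\|\le\Delta$, then

$$|w-\tilde w|+|\mu-\tilde\mu|+|a^2-\tilde a^2|+|a^2S-\tilde a^2\tilde S|\le C\Delta,\qquad |a-\tilde a|\le C\Delta^{1/2}.\tag{4.2}$$

**Lemma 2.** *Suppose that two configurations satisfy the weight bounds in (A3) at a point, and that $\|D-\tilde D\|\le\Delta$ there, with $\Delta$ small. Put $\theta=\angle(\tilde v_1,\tilde v_2)$. Then*

$$\angle(v_r,\tilde v_r)\le C\min\big(\Delta^{1/3},\ \Delta^{1/2}/\theta\big),\qquad r=1,2 .$$

*Proof.* Choose unit vectors $f_i\perp\tilde v_i$ with $|\langle f_i,v_r\rangle|=\angle(\tilde v_i,v_r)$. Contract $D-\tilde D$ with $f_1^{\otimes2}\otimes f_2^{\otimes2}\otimes v_r^{\otimes(M-4)}$. The tensor $\tilde D$ contributes zero, and both terms of $D$ are nonnegative. Hence

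$$\angle(\tilde v_1,v_r)\,\angle(\tilde v_2,v_r)\le C\Delta^{1/2}.\tag{4.3}$$

The same holds with the configurations exchanged. So each of the four lines is within $\zeta=C\Delta^{1/4}$ of a line of the other pair.

Let $C_1$ be a large constant. If $\theta\le C_1\zeta$, then $\angle(v_r,\tilde v_r)\le(1+C_1)\zeta\le C\Delta^{1/2}/\theta$.

If $\theta>C_1\zeta$, there is a permutation $\sigma$ with $\angle(\tilde v_i,v_{\sigma(i)})\le\zeta$. Take a unit $f\perp\tilde v_2$ with $|\langle f,\tilde v_1\rangle|=\theta$ and contract with $f^{\otimes2}\otimes\tilde v_1^{\otimes(M-2)}$. This gives $|\tilde\lambda_1-\lambda_{\sigma(1)}|\theta^2\le C\theta\zeta$, and likewise for the index $2$. So $|\tilde\lambda_i-\lambda_{\sigma(i)}|\le C/C_1$. In each configuration the first weight exceeds the second by at least $(2p_0-1)/K$, so $\sigma$ is the identity when $C_1$ is large. Then $\angle(\tilde v_{3-r},v_r)\ge\theta/2$, and (4.3) gives the bound $C\Delta^{1/2}/\theta$.

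It remains to prove the bound $C\Delta^{1/3}$ when $\theta<\Delta^{1/6}$. All four lines are then within $C\Delta^{1/6}$ of $e=\tilde v_1$. Use slope coordinates with any unit $f\perp e$, and suppose by symmetry that $a\ge\tilde a$. If $a\le\Delta^{1/3}$, then $|S|,|\tilde S|\le C\Delta^{1/3}$. Otherwise (4.2) gives

$$a^2|S-\tilde S|\le|a^2S-\tilde a^2\tilde S|+|a^2-\tilde a^2||\tilde S|\le C\Delta .$$

In both cases $|S-\tilde S|\le C\Delta^{1/3}$. By (4.2) and the Lipschitz property following (2.4), $|u_r-\tilde u_r|\le C\Delta^{1/3}$ for every $f$. ∎

Fix $r$ and write $\Psi=\Psi_r$, $g=g_r$. Let $U\subset G$ be a closed ball centered at $0$ of radius larger than $T$. Let $Z_i$ be the symmetric tensor with entries $(B^TB)^{-1}B^TY_i$, so that $\mathbb E(Z_i\mid X_i)=D(X_i)$. Take sequences $\varepsilon\to0$ and $\Delta$ with

$$(\log n/n)^{2/(d+4)}=o(\Delta),\qquad\Delta=o(\varepsilon^2).\tag{4.4}$$

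**Lemma 3.** *Let the class be $\mathcal D_\gamma$ or $\mathcal D_{\rm const}(p)$. From the first half of the sample one can select a member $(\tilde\lambda_1,\tilde\lambda_2,\tilde v_1,\tilde v_2)$ of the class such that the following hold with probability $1-O(1/n)$, uniformly over the class.*

*(a) On $U$ we have $\|D-\tilde D\|\le\Delta$ and $|v_r-\tilde v_r|\le C\Delta^{1/3}$.*

*(b) Let $z(t)$ be the integral curve of $\tilde v_r$ from $0$, and let $I(t)=\int_0^t(v_r-\tilde v_r)(z(\tau))\,d\tau$. From any bounded measurable $\hat I$ one can compute $\hat X$ with values in $\mathbb B(0,T)$ such that*

$$|\hat X(t)-x^{(r)}(t)|\le|\hat I(t)-I(t)|+C\|\hat I-I\|_{1,T}+C\Delta^{1/2},\qquad t\le T.$$

*Proof.* Smooth the $Z_i$ with a symmetric, compactly supported Lipschitz kernel of bandwidth $(\log n/n)^{1/(d+4)}$. The resulting estimator $\bar D$ satisfies $\sup_U\|\bar D-D\|\le C(\log n/n)^{2/(d+4)}$ with probability $1-O(1/n)$. This is the usual uniform bound (cf. Stone 1982), which follows from Taylor's formula and Bernstein's inequality on a grid of polynomial size.

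Fix a countable subset of the class whose tensors are dense in the supremum norm on $U$. Select its first member within $\Delta/2$ of $\bar D$, or a default member if there is none. Lemma 2 bounds the angle between $v_r$ and $\tilde v_r$. Their orientations agree at $0$ by (A3), and hence on $U$ by continuity. This proves (a).

By Gronwall's inequality, $\|z-x^{(r)}\|_{\infty,T}\le C\Delta^{1/3}$. The field $v_r-\tilde v_r$ is $O(\Delta^{1/3})$ on $U$ and has bounded second derivatives. Taylor's formula with step $\Delta^{1/6}$ shows that its gradient is $O(\Delta^{1/6})$ on $\mathbb B(0,T)$. Therefore

$$x^{(r)}(t)=\int_0^t\tilde v_r(x^{(r)}(\tau))\,d\tau+I(t)+O(\Delta^{1/2}).$$

Let $\Pi$ be the projection onto $\mathbb B(0,T)$. Solve $y(t)=\int_0^t\tilde v_r(\Pi y(\tau))\,d\tau+\hat I(t)$ and put $\hat X=\Pi y$. Gronwall's inequality gives (b). ∎

From now on we condition on the first half of the sample and assume the event in Lemma 3.

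Let $J=\lceil1/(4\gamma)\rceil$. From the second half take $3J$ disjoint subsamples whose sizes are independent Poisson variables of mean $\nu=n/(12J)$. The data run out only with probability $e^{-cn}$, and the loss is bounded by $2T$. We may therefore treat the subsamples as independent marked Poisson processes of intensity $\nu$. Statistics computed from disjoint regions are then independent.

Let $\mathcal T=\{t\le T:\angle(\tilde v_1,\tilde v_2)(z(t))<\theta_*\}$. Outside $\mathcal T$ the integrand of $I$ is $O(\Delta^{1/2})$ by Lemma 2. For $t\in\mathcal T$ use slope coordinates with $e=\tilde v_r(z(t))$, and let $f$ run over a measurably chosen orthonormal basis of $e^\perp$. At $z(t)$,

$$e+\sum_fu_rf=\frac{v_r}{\langle e,v_r\rangle}=v_r+O(\Delta^{2/3}).$$

Up to an error $O(\varepsilon)$, it is thus enough to estimate, for each of the $d-1$ basis fields $f$,

$$t\longmapsto\int_{[0,t]\cap\mathcal T}u_r\,f\,d\tau .\tag{4.5}$$

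The curve $z$ has unit speed and bounded curvature. So $[0,T]$ splits into a bounded number of intervals on which $|z(t)-z(t')|\ge|t-t'|/2$. We treat each interval separately and assume this inequality below.

**Lemma 4.** *There is $c_1\in(0,1/4)$ with the following property. Let $t\in\mathcal T$, $z=z(t)$, $\tilde a(z)\ge\alpha\ge\varepsilon$ and $\rho\le c_1\sqrt\alpha$. From the points of one subsample in $\mathbb B(z,\rho)$ one can compute $\hat S_\rho$ and $\hat\kappa_\rho$ with*

$$|\mathbb E\hat S_\rho-S(z)|\le C\Big(\rho^2+\frac\Delta\alpha\Big),\qquad \operatorname{Var}\hat S_\rho\le\frac{C}{n\rho^d\alpha^4},$$

$$|\mathbb E\hat\kappa_\rho-\kappa(z)|\le C\Big(\rho^\gamma+\frac\Delta{\alpha^2}\Big),\qquad \operatorname{Var}\hat\kappa_\rho\le\frac{C}{n\rho^d\alpha^6}.$$

*Proof.* Keep $e,f$ fixed. For small $c_1$ the ball lies in $U$, and slope coordinates are valid on it for both configurations. By (A2) and (4.1), the functions $S=u_1+u_2-2\mu$ and $\tilde u_2-\tilde u_1$ have bounded second derivatives there.

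Let $W$ be a closed half of the ball on which the linear Taylor term of $\tilde u_2-\tilde u_1$ at $z$ is zero or has the sign of $(\tilde u_2-\tilde u_1)(z)$. The Taylor remainder is $O(c_1^2\alpha)$, so $\tilde a\ge c\alpha$ on $W$. By (4.2) and (4.4), $a/\tilde a=1+O(\Delta/\tilde a^2)=1+o(1)$ on $W$.

In particular $u_2-u_1$ does not vanish on the convex set $W$, so $\kappa$ has constant sign there. Now (A2) and (A4) give $|\kappa(x)-\kappa(z)|\le C\rho^\gamma$ on $W$.

For $X_i\in W$ put

$$R_i=\frac{\big\langle Z_i,\ e^{\otimes(M-3)}\otimes(f-\tilde\mu(X_i)e)^{\otimes3}\big\rangle}{\tilde w(X_i)\,\tilde a(X_i)^2}.$$

By (4.1), the numerator has conditional mean $w[a^2S+3a^2(\mu-\tilde\mu)+(\mu-\tilde\mu)^3]$. Using (4.2) and $|S|\le C\tilde a$, we obtain

$$\mathbb E(R_i\mid X_i)=S(X_i)+O\big(\Delta/\tilde a(X_i)\big),\qquad\mathbb E(R_i^2\mid X_i)\le C\alpha^{-4}.$$

Let $H$ be the affine function with $\int_WH=1$ and $\int_W(x-z)H=0$. By scaling, $|H|\le C\rho^{-d}$ on $W$. Define

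$$\hat S_\rho=\frac1\nu\sum_{X_i\in W}H(X_i)R_i,\qquad\hat\kappa_\rho=\frac1{\nu|W|}\sum_{X_i\in W}\frac{R_i}{\tilde a(X_i)}.$$

The formulas for the mean and variance of a Poisson sum give the four bounds. ∎

The next lemma is where the exponent (2.2) enters the upper bound.

**Lemma 5.** *Let $\beta=\beta(\gamma)$ and $\delta_*=d+12-2/\beta$, so that $\delta_*\le1/2$. There is $\iota\in[0,1/4]$, positive if $\gamma>\gamma_*$, with the following property. Put $\beta'=(1+\iota)\beta$. Suppose that $s=\beta'(\delta_*-\delta)$, that $j\ge0$ is an integer, that $y\in[0,1]$, and that $j\gamma y\le s$. Then*

$$\delta+j(2\delta-1+y)+2s\le1.\tag{4.6}$$

*If also $1\le j\le1/(2\gamma)$, then*

$$j(2\delta-1+y)+2s\le y.\tag{4.7}$$

*Proof.* The inequality $\beta\le\beta_j$ is equivalent to $\beta(\delta_*-\delta_j)\le j\gamma$. If $\gamma>\gamma_*$, then $\delta_*=1/2$ and (2.3) is less than one. We can therefore choose $\iota$ as stated, with $\beta'(\delta_*-\delta_j)\le j\gamma$ for all $j\ge1$. Note that $\beta'\le5/27$.

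Substitute $\delta=\delta_*-s/\beta'$. The left sides of (4.6) and (4.7) are then decreasing in $s$, so it suffices to take $s=j\gamma y$. Both inequalities become affine in $y$, and it suffices to check the endpoints.

If $y=0$ or $j=0$, then $\delta=\delta_*\le1/2$ and the claims hold. If $y=1$ and $j\ge1$, then $\delta\le\delta_j$, and (4.6) follows from $(2j+1)\delta_j+2j\gamma=1$. So does (4.7), because $\delta_j\ge0$ for $j\le1/(2\gamma)$. ∎

We now show how to sum $\Psi(\kappa_i)$ when $\kappa_i^2$ varies slowly and the signs are arbitrary.

**Lemma 6.** *Let $\gamma\le1/30$, $N>1$ and $s=\beta'(\delta_*-\delta)\in[0,1/6]$. Put*

$$\eta=N^{-s},\qquad V=N^{\max(\delta,0)},\qquad b_l=2^{-l}N^{-\gamma}.$$

*Let $l_*$ be the last $l\ge1$ with $b_l\ge\eta$, or $0$ if there is none. Let $0\le t_1<\dots<t_{N'}\le T$ with $N'\le CN$, and suppose that*

$$|\kappa_i|\le C,\qquad|\kappa_i^2-\kappa_{i'}^2|\le C|t_i-t_{i'}|^\gamma.$$

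*For each $i$, suppose that we observe $3J$ copies of a random vector $(\hat\kappa_{i,l})_{0\le l\le l_*}$, independent across copies and across $i$, with*

$$|\mathbb E\hat\kappa_{i,l}-\kappa_i|\le Cb_l,\qquad\operatorname{Var}\hat\kappa_{i,0}\le CV,\qquad\operatorname{Var}\hat\kappa_{i,l}\le CVb_l^{-3/2}.$$

*Let $\omega_i$ be known vectors with $|\omega_i|\le2$. Then the partial sums $N^{-1}\sum_{i\le k}\omega_i\Psi(\kappa_i)$ can be estimated so that the largest error over $k$ has root mean square at most $C\eta\log^C(2/\eta)$.*

*Proof.* We have $1/4\le\gamma J\le1/2$ and

$$V^2\le N\eta^6.\tag{4.8}$$

For $\delta\le0$ this is the assumption $s\le1/6$. For $\delta>0$ it follows from $2\delta+6s\le2\delta_*\le1$.

Let $m_*$ be the largest power of two not exceeding $N\eta^4$. Dropping fewer than $m_*$ terms changes a partial sum by $O(\eta)$. We may thus assume that $N'$ and $k$ are multiples of $m_*$. Write $\operatorname{Av}=N^{-1}\sum_i$.

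*Step 1: expansion.* Put $\kappa_{i,l}=\mathbb E\hat\kappa_{i,l}$ and $L_{i,l}=\kappa_{i,l}-\kappa_{i,l-1}$. Then

$$|L_{i,l}|\le Cb_l,\qquad\kappa_i=\kappa_{i,0}+\sum_{l=1}^{l_*}L_{i,l}+O(\eta).$$

For $m=1,2,4,\dots,m_*$, cut the indices into consecutive blocks of length $m$. Let $q_{i,m}$ be the mean of $\kappa_{\cdot,0}^2$ over the block containing $i$. For $m<m_*$ put $Q_{i,m}=q_{i,m}-q_{i,2m}$, so that

$$\kappa_{i,0}^2=q_{i,m_*}+\sum_{m<m_*}Q_{i,m}.$$

On a block that spans a time $\tau$, the numbers $\kappa_{\cdot,0}^2$ vary by at most $C(\tau+1/N)^\gamma$. The spans of the blocks of one length sum to at most $T$. Hence

$$\operatorname{Av}|Q_{i,m}|^{1/\gamma}\le Cm/N,\qquad\operatorname{Av}|\kappa_{i,0}^2-q_{i,m_*}|^{1/\gamma}\le C\eta^4.\tag{4.9}$$

By induction, $\Psi^{(b)}(y)=y^{o_b}F_b(y^2)$, where $o_b\in\{0,1\}$ and $F_b$ is smooth with compact support. Expand $\Psi$ about $\kappa_{i,0}$, and then each $F_b$ about $q_{i,m_*}$, both to order $J-1$. The first remainder is $O(N^{-\gamma J})=O(\eta)$ by (4.8). The second has average $O(\eta^{4\gamma J})=O(\eta)$ by (4.9).

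Apart from these errors, $\Psi(\kappa_i)$ is the sum of the products

$$\frac{F_b^{(j)}(q_{i,m_*})}{b!\,j!}\ \kappa_{i,0}^{o_b}\ L_{i,l_1}\cdots L_{i,l_b}\ Q_{i,m_1}\cdots Q_{i,m_j},\qquad b,j<J.\tag{4.10}$$

*Step 2: truncation.* Give $L_{i,l}$ the size $b_l$ and $Q_{i,m}$ the size $(m/N)^\gamma$. The size of (4.10) is the product of the sizes of its $L$ and $Q$ factors. By (4.9) and Hölder's inequality, the average of its absolute value is at most $C$ times its size.

The sizes of each type form a geometric sequence in $(0,1]$. So at most $C(k+1)^{2J}$ products have size at least $2^{-k}$. Keep the products of size at least $\eta$. Their number is at most $C\log^{2J}(2/\eta)$, and the sizes of all the others sum to at most $C\eta\log^{2J}(2/\eta)$.

*Step 3: the estimator.* In each kept product, estimate different factors from different copies.

- Estimate $\kappa_{i,0}$ and $L_{i,l}$ without bias from one copy each.
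- Estimate $\kappa_{i,0}^2$ by the product of two copies, and take block means. This gives unbiased estimates of $q_{i,m}$ and $Q_{i,m}$ with variance at most $CV^2/m$.
- Substitute the estimate of $q_{i,m_*}$ into the leading coefficient.

At most $3J$ copies are needed. By (4.8), $V^2/m_*\le2\eta^2$. The coefficient is bounded and Lipschitz in $q_{i,m_*}$, and the other factors have bounded means. So the substitution contributes an error of root mean square $O(\eta)$ per product, simultaneously for all $k$. We now condition on the two copies used for the coefficient.

*Step 4: the variance.* Write each remaining estimate as its mean plus a centered error, and multiply out. Consider a term $\zeta_i$, including the weight $\omega_i$, in which a nonempty set $\mathcal F$ of factors contribute their errors.

If $\mathcal F$ contains only factors $Q$, let $\underline m$ be the least index $m$ among them. Otherwise let $\underline m=1$. Terms $\zeta_i$ in different blocks of length $2\underline m$ are uncorrelated. Hence, for any index set $\mathcal I$,

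$$\mathbb E\Big|N^{-1}\sum_{i\in\mathcal I}\zeta_i\Big|^2\le C\,\frac{|\mathcal I|}{N}\,\Gamma,\qquad\Gamma=\frac{\underline m}{N}\prod_{\mathcal F}(\text{variance bound}).\tag{4.11}$$

We claim that $\Gamma\le C\eta^2$. Write the size of a factor as $N^{-\gamma y}$ and its variance bound as $CN^{\rm cost}$. With $\delta_+=\max(\delta,0)$, the values are:

| Factor | $y$ | Cost |
|---|---|---|
| $\kappa_{i,0}$ | $0$ | $\delta_+$ |
| $Q_{i,m}$, where $m=N^{1-y}$ | $0\le y\le1$ | $2\delta_+-1+y$ |
| $L_{i,l}$ | $y\ge1$ | $\delta_++\frac32\gamma y$ |

The product was kept, so $\gamma\sum y\le s$.

Suppose first that $\mathcal F$ consists of $j$ factors $Q$. Then $\log_N\Gamma$ is, apart from the constant, the total cost minus the largest $y$. If $\delta\le0$, this is at most $-1\le-2s$. If $\delta>0$, it is at most $-2s$ by (4.7), applied to the mean of the $y$'s.

Otherwise $\underline m=1$, and we need the total cost to be at most $1-2s$. There are three cases.

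- If $\delta\le0$, the total cost is at most $\frac32s$, and $s\le1/6$.
- If $0<\delta<3\gamma$, each $Q$ or $L$ costs at most $6\gamma y$. The total is at most $\delta+6s$. Since $\delta\le1/10$ and $s\le\beta'/2\le5/54$, we have $\delta+8s<1$.
- If $\delta\ge3\gamma$, a factor $L$ costs at most $2\delta\lfloor y\rfloor$. This is the cost of $\lfloor y\rfloor$ factors $Q$ with $y=1$. Make that replacement, which does not increase $\sum y$, and apply (4.6) to the mean of the $y$'s.

This proves the claim.

*Step 5: the maximum.* There are at most $C\eta^{-4}$ values of $k$. Each partial sum is made of at most one dyadic interval from each of $C\log(2/\eta)$ levels. By (4.11), the second moments of all intervals of one level sum to at most $C\eta^2$. So the maximum over $k$ has root mean square at most $C\eta\log(2/\eta)$. Summing over the terms and the kept products completes the proof. ∎

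### 4.3 Proofs of Theorems

#### Proof of Theorem 1

If $j\gamma\ge1/2$, then $\beta_j\ge2.5/(d+13)>\beta_0$. It is therefore enough to prove the bound $n^{-\beta_j}$ for each fixed $j$ with $j\gamma<1/2$. Set

$$h=n^{-1/(d+12-\delta_j)},\qquad\ell=c_0h^\gamma,$$

so that $nh^{d+12}=h^{\delta_j}\le1$. In (2.5) we draw the $\kappa_i$ independently from one of two laws, marked $+$ and $-$.

*Priors for $j=0$.* Let $q_+=q(p_0)$ and $q_-=q(p_1)$. Under the law $\pm$, let $\kappa^2=q_\pm$, and choose the probabilities of the two signs so that $\mathbb E_\pm\kappa=\sqrt{q_+}$. Then $\mathbb E_\pm\Psi_r(\kappa)=\sqrt{q_+}\,g_r(q_\pm)$, and these two numbers differ.

*Priors for $j\ge1$.* On the interior of $q([p_0,p_1])$ the function $g_r$ is analytic and is not a polynomial. Choose $q_*$ there with $g_r^{(j)}(q_*)\ne0$. Let $b$ be binomial with parameters $j$ and $1/2$, and let $\kappa^2=q_*+b\ell$. Choose the sign so that $\mathbb E_\pm(\kappa\mid b)=\pm(-1)^{j-b}\sqrt{q_*}$.

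Even functions of $\kappa$ have the same mean under both laws. For smooth $F$, the mean value theorem for $j$th differences gives

$$\mathbb E_\pm\big[\kappa F(\kappa^2)\big]=\pm2^{-j}\sqrt{q_*}\,\ell^jF^{(j)}(q')\quad\text{for some }q'\in[q_*,q_*+j\ell].$$

In both cases the two laws have a common mean $\bar\kappa$. Let $\mathfrak m_k$ be the difference of their $k$th central moments. We have shown that

$$\mathfrak m_k=0\ \text{ for }k<k_j,\qquad|\mathfrak m_k|\le C^k\ell^j,\qquad|\mathbb E_+\Psi_r(\kappa)-\mathbb E_-\Psi_r(\kappa)|\ge c\,\ell^j.\tag{4.12}$$

By Lemma 1(a) the priors are supported on $\mathcal D_\gamma$, and on $\mathcal D_{\rm const}$ when $j=0$.

*Distance between the mixtures.* Delete the terms $O(\psi_i^4)$ in Lemma 1(b). The cells have total volume $O(h^{d-1})$. So the Kullback–Leibler divergence between the original and modified samples is at most $Cnh^{d-1}h^{16}\le Ch^3$, uniformly in the $\kappa_i$. We may therefore work in the modified model.

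Condition on the design. With probability tending to one, every cell contains at most $Cnh^d$ points. In the $i$th cell, a sufficient statistic has law $\mathcal N(\sqrt{\Lambda_i}(\kappa_i-\bar\kappa),1)$, where

$$\Lambda_i\le Cc_0^6nh^{d+12}=Cc_0^6h^{\delta_j}\le1 .$$

Let $f_\pm$ be its two mixture densities and $\varphi$ the standard normal density. Jensen's inequality gives $f_+\ge c\varphi$. The Hermite expansion and (4.12) give

$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le C\int\frac{(f_+-f_-)^2}{\varphi}=C\sum_k\frac{\Lambda_i^k\mathfrak m_k^2}{k!}\le C\Lambda_i^{k_j}\ell^{2j}\le Cc_0\,h .$$

The last step uses $k_j\delta_j+2j\gamma=1$. There are $O(1/h)$ cells, and they are independent under each prior. For small $c_0$, the two mixture laws of the sample are thus at total variation distance at most $1/4+o(1)$.

*Conclusion.* By Lemma 1(c) and (4.12), the two prior means of $\Theta$ differ by at least $ch^{2+j\gamma}=cn^{-\beta_j}$. Under each prior, $\Theta$ has standard deviation $O(h^{5/2})=o(h^{2+j\gamma})$.

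Given an estimator of $\Theta$, test between the priors by choosing the nearer mean. The two error probabilities of this test sum to at least $3/4-o(1)$. So under one of the priors, the estimator misses $\Theta$ by at least a quarter of the distance between the means with probability at least $1/3$.

Apply this to the second coordinate of $\hat X_n(t_0)$. For the $L_1$ norm, take $t_0=T/2$ and use the average of that coordinate over $[T/2,T]$. ∎

#### Proof of Theorem 2

The classes $\mathcal D_\gamma$ decrease in $\gamma$, and $\gamma_*<1/30$. We may therefore assume $\gamma\le1/30$. Put

$$\varepsilon=n^{-\beta(\gamma)},\qquad\Delta=\varepsilon^{2+1/60}.$$

Condition (4.4) holds because $\frac{121}{60}\beta_0<\frac2{d+4}$ for $d=2,3$. It remains to estimate (4.5). By (2.4) and (4.2),

$$u_r=\tilde\mu+\tilde a\,\Psi(\kappa)+O(\varepsilon).$$

The term $\tilde\mu$ is known. For the second term, split $\mathcal T$ according to the value of $\tilde a=\tilde a(z(t))$.

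*Small values, $\tilde a<\varepsilon$.* Estimate the term by zero. The error is $O(\varepsilon)$.

*Large values, $\tilde a\ge\varepsilon^{15/16}$.* Use $\tilde a\,\Psi(\hat S_\rho/\tilde a)$ with $\rho=\sqrt\varepsilon$. We have $n^{-1}\le\varepsilon^{1/\beta_0}=\varepsilon^{(2d+23)/4}$. By Lemma 4 and the Lipschitz property following (2.4), the mean squared error at each time is at most

$$C\big(\varepsilon^2+n^{-1}\varepsilon^{-d/2-15/4}\big)\le C\varepsilon^2 .$$

The integral of the absolute error over time therefore has root mean square $O(\varepsilon)$.

*Intermediate values.* For each $\alpha=2^k\varepsilon<\varepsilon^{15/16}$ with $k\ge0$, let $\mathcal T_\alpha$ be the set of remaining times with $\alpha\le\tilde a<2\alpha$. Put $N=\alpha^{-1/2}$ and define $\delta$ by $N^\delta=N^{d+12}/n$. Then $\varepsilon/\alpha=N^{-\beta(\delta_*-\delta)}$, so in Lemma 6

$$\eta=(\varepsilon/\alpha)^{1+\iota}.$$

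Since $1\ge\varepsilon/\alpha\ge\alpha^{1/15}=N^{-2/15}$ and $\iota\le1/4$, we have $0\le s\le1/6$.

For $\upsilon\in[0,1)$, let $t_1<t_2<\cdots$ be the points of $(\upsilon+\mathbb Z)/N$ in $\mathcal T_\alpha$. Let $\kappa_i$ and $\omega_i=\tilde af/\alpha$ be evaluated at $t_i$. Then

$$\int_{[0,t]\cap\mathcal T_\alpha}\tilde a\,\Psi(\kappa)f\,d\tau=\alpha\int_0^1\frac1N\sum_{t_i\le t}\omega_i\Psi(\kappa_i)\,d\upsilon .\tag{4.13}$$

We check the hypotheses of Lemma 6 for each $\upsilon$. The number $\kappa^2=q(\pi)$ is a Lipschitz function of $p,e,v_1,v_2$. Hence $|\kappa_i^2-\kappa_{i'}^2|\le C|t_i-t_{i'}|^\gamma$.

With $h=c_1/N$, the balls $\mathbb B(z(t_i),h)$ are disjoint. From each subsample compute at $z(t_i)$

$$\hat\kappa_{i,0}=\hat\kappa_h,\qquad\hat\kappa_{i,l}=\hat S_{h\sqrt{b_l}}\big/\tilde a\quad(1\le l\le l_*).$$

By Lemma 4 their variances are at most $CN^\delta$ and $CN^\delta b_l^{-d/2}$, as required since $d\le3$. Their biases are at most $C(b_l+\Delta/\alpha^2)$. The second term is at most $b_l$ for all $0\le l\le l_*$, because

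$$\Delta/\alpha^2\le\varepsilon^{1/60}\le N^{-\gamma}\qquad\text{and}\qquad\Delta/\alpha^2\le(\varepsilon/\alpha)^2\le\eta .$$

Apply Lemma 6 and integrate the resulting estimators over $\upsilon$. By Minkowski's inequality, the largest error in (4.13) over $t$ has root mean square at most

$$C\alpha\eta\log^C(2/\eta)\le C\varepsilon\,2^{-\iota k}(1+k)^C.$$

There are $O(\log n)$ values of $k$. The sum of these bounds is $O(\varepsilon)$ if $\gamma>\gamma_*$, since then $\iota>0$. It is $O(\varepsilon\log^Cn)$ in any case. Lemma 3(b) completes the proof, as the exceptional events add only $O(1/n)$ to the mean squared error. ∎

#### Proof of Theorem 3

For the lower bound take $h=n^{-1/(d+11)}$ in (2.5). Compare $\kappa_i\equiv\sqrt{q(p)}$ with $\kappa_i\equiv-\sqrt{q(p)}$. Both configurations lie in $\mathcal D_{\rm const}(p)$. By Lemma 1(b), the Kullback–Leibler divergence between the samples is at most $Cc_0^6nh^{d-1}h^{12}=Cc_0^6$. The function $\Psi_r$ is odd and nonzero at $\sqrt{q(p)}$, so by Lemma 1(c) the two values of $\Theta$ differ by at least $ch^2$. The testing argument in the proof of Theorem 1 gives the bound.

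For the upper bound put $\varepsilon=n^{-2/(d+11)}\log n$ and $\Delta=\varepsilon^2/\log n$. These satisfy (4.4) for $d=2,3$. Select the pilot in $\mathcal D_{\rm const}(p)$. It has the true weights, so $|\pi-\tilde\pi|\le C\max_i\angle(v_i,\tilde v_i)$. With $\theta=\angle(\tilde v_1,\tilde v_2)$ we also have $|S|\le C(\theta+\Delta^{1/3})$. Lemma 2 then gives $|S||\pi-\tilde\pi|\le C\Delta^{1/2}$, and (2.4) becomes

$$u_r=\tilde\mu+g\big(q(\tilde\pi)\big)S+O(\Delta^{1/2}).$$

Estimate $S$ by zero if $\tilde a<\varepsilon$, and otherwise by $\hat S_\rho$ with $\rho=c_1\sqrt\varepsilon$. By Lemma 4 the bias is $O(\varepsilon)$. Estimates at times more than $4\rho$ apart are independent. For each $t$, the estimate of (4.5) therefore has variance at most

$$\frac{C\rho}{n\rho^d\varepsilon^4}\le\frac{C\varepsilon^2}{n\varepsilon^{(d+11)/2}}\le C\varepsilon^2 .$$

Lemma 3(b) completes the proof. ∎
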